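# R-CHECK – The Optimal Dependence on Accuracy and Mixing Time in Near-Optimal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

R-check is a model-based learning algorithm for arbitrary finite fixed-sum stochastic games. Like the R-max algorithm of Brafman and Tennenholtz, it comes within $2\epsilon$ of the best policy whose $\epsilon$-return mixing time is at most $T$, against every adversary. Let $M$ be the number of pairs of a state and a joint action. We sharpen the R-max theorem in five ways: (1) The long-run value of the best such stationary policy is reached in $\tilde O(MT/\epsilon)$ steps. (2) That of the best such history-dependent policy is reached in $\tilde O(MT/\epsilon^{3/2})$ steps. (3) The best $T$-step return is reached in $\tilde O(MT/\epsilon^2)$ steps. (4) All three bounds are optimal up to logarithmic factors, already when the adversary has two actions. (5) Given the length of the run, one algorithm attains all three without knowing $T$. These bounds concern expected reward. The same guarantee for the realized reward, with probability $1-\delta$, costs an additive $O(\epsilon^{-2}\ln(2/\delta))$ steps.

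**Keywords:** Reinforcement Learning, Stochastic Games, Mixing Time, Sample Complexity, Lower Bounds

## 1. Introduction

The first polynomial-time guarantees for undiscounted reinforcement learning were stated in terms of the $\epsilon$-return mixing time, the time $T$ a policy needs for its expected average reward to come within $\epsilon$ of its long-run value. Kearns and Singh (2002) gave such a guarantee for Markov decision processes (MDPs). Brafman and Tennenholtz (2002) extended it to all fixed-sum stochastic games with R-max. Their theorem makes no assumption on how the states communicate, but its polynomial is large. With $N$ states, R-max collects about $(NT/\epsilon)^3$ samples of each of the $M$ entries of the game before it trusts that entry.

Later work obtained much better polynomials, mostly in other parameters. Kakade (2003) and Szita and Szepesvári (2010) refined R-max and its analysis in MDPs. For $n$ steps in a weakly communicating MDP with bias span $B$, the optimal regret is about $\sqrt{BMn}$ for large $n$ (Jaksch et al., 2010; Boone and Zhang, 2024). The sharpest result we know is due to Zamir et al. (2026). Its leading term depends on a cumulative variance, and in the worst case it gives regret $\tilde O(\sqrt{BMn}+BNM)$ when $B$ is known. For games, Wei et al. (2017) obtain regret $\tilde O(D\sqrt{NMn}+D^3N^4M)$ when all expected hitting times are at most $D$, and regret of order $n^{2/3}$ under a weaker assumption. Square-root regret is also known in a Bayesian setting (Jafarnia-Jahromi et al., 2024) and in episodic games with hidden adversary actions (Liu et al., 2026).

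A square-root regret bound gives a learning time proportional to $\epsilon^{-2}$, so one might expect $MT/\epsilon^2$ to be the final form of the R-max theorem. We show that this is correct when the benchmark is a $T$-step return, and that long-run values can be learned faster:

| Benchmark among policies that mix by time $T$ | Optimal learning time |
|---|---|
| Long-run value, stationary policies | $\tilde\Theta(MT/\epsilon)$ |
| Long-run value, all policies | $\tilde\Theta(MT/\epsilon^{3/2})$ |
| $T$-step return, all policies | $\tilde\Theta(MT/\epsilon^{2})$ |

To our knowledge, no exponent of $1/\epsilon$ below 2 was previously known for this problem, even in MDPs.

The faster rates arise because a mixing time is a promise about every starting state, including the states reached by bad luck. A policy that keeps this promise must earn a surplus to cover the randomness it is exposed to. We show that the promised reward survives, wholly or nearly, when a variance penalty is subtracted from the Bellman inequality. A learner can therefore afford to be risk-averse, and a risk-averse learner needs an exploration bonus of only $1/m$ after $m$ samples, rather than $1/\sqrt m$.

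A second difficulty is that a value function can overfit the samples from which it was computed. Excluding this by uniform convergence would cost a factor of $N$. R-check instead compares each entry with held-out samples, and marks the entry unknown again if the two disagree. We show that, with high probability, this happens fewer than $M$ times.

Several ingredients come from earlier work. Bonuses of order $1/m$ appear in Kolter and Ng (2009) and Lee and Oh (2025), and exponential risk aversion in Howard and Matheson (1972). Our planner uses the span clipping of Fruit et al. (2018), in the fully solved discounted form of Zamir et al. (2026). Szita and Szepesvári (2010) also replace old samples by new ones. In the analysis, we telescope variances as in Azar et al. (2013), decouple one entry from the value function as in Agarwal et al. (2020), and take a union bound over orders of updates as in Zhang et al. (2024). Our count of discarded samples follows the resampling idea of Moser and Tardos (2010).

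Section 2 defines the problem and Section 3 gives the algorithm. Section 4 proves the upper bounds and then the lower bounds. Section 5 concludes.

## 2. Preliminaries

We use the model of Brafman and Tennenholtz, with rewards scaled so that $R_{max}=1$. For a distribution $\nu$ and a function $f$ on a finite set, $\nu f$ is the mean of $f$ and $\mathrm{Var}_\nu(f)$ is its variance. We write $\mathrm{sp}(f)=\max f-\min f$, and $\|f\|$ for the maximum norm.

### 2.1 Stochastic Games

**Definition 1** *A stochastic game has a set $S$ of $N$ states and, at each state, finite action sets for the agent and the adversary. An* entry *$x=(s,a,b)$ consists of a state and one action of each player. It has a reward $r(x)\in[0,1]$ for the agent and a distribution $P_x$ of the next state. The number of entries is $M$.*

If both players have $k$ actions everywhere, then $M=Nk^2$. At each step the players choose their actions simultaneously, and independently given the history. A policy maps histories to mixed actions. It is *stationary* if it depends only on the current state. For a stationary policy $\pi$ of the agent, $r^\pi_{s,b}$ and $P^\pi_{s,b}$ denote the averages of $r(s,a,b)$ and $P_{(s,a,b)}$ over $a\sim\pi(s)$.

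Let $U(s,\pi,\rho,t)$ be the expected average reward over $t$ steps from $s$ when the agent uses $\pi$ and the adversary uses $\rho$. Put
$$U(s,\pi,t)=\inf_\rho U(s,\pi,\rho,t),\qquad U(\pi)=\min_s\liminf_{t\to\infty}U(s,\pi,t).$$

### 2.2 Assumptions, Complexity and Optimality

The agent knows the state and action sets. It observes the states, both players' actions and its rewards. Nothing is assumed about the transitions.

A policy $\pi$ belongs to $\Pi(\epsilon,T)$ if $U(s,\pi,\rho,t)>U(\pi)-\epsilon$ for all $s$, all $\rho$ and all $t\ge T$. Brafman and Tennenholtz introduce their benchmark as the best $T$-step return in this class. They later discuss it as a long-run value, and they single out irreducible games, where an optimal policy can be taken stationary. We treat all three versions, and index each by the exponent it will turn out to have:
$$
\begin{aligned}
\mathrm{Opt}_1&=\sup\{U(\pi):\pi\in\Pi(\epsilon,T)\text{ stationary}\},\\
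\mathrm{Opt}_{3/2}&=\sup\{U(\pi):\pi\in\Pi(\epsilon,T)\},\\
\mathrm{Opt}_2&=\sup\{\min_sU(s,\pi,T):\pi\in\Pi(\epsilon,T)\}.
\end{aligned}
$$
An empty supremum is 0. As in the R-max theorem, the goal is an average reward of $\mathrm{Opt}_p-2\epsilon$ over the whole run, exploration included.

## 3. The R-check Algorithm

For $\theta>0$, define the risk-averse mean
$$\mathcal E_\theta(\nu,f)=-\tfrac1\theta\ln \nu(e^{-\theta f}).$$

Each entry $x$ has a *buffer* of observed next states, and is either *unknown* or *known*. A known entry also has a *record* of size $m_x$. This is a list of $2m_x$ earlier next states, divided into a planning half and a checking half, with empirical distributions $\hat P_x$ and $\tilde P_x$. For an unknown entry, $m_x=0$.

**Input:** The number of steps $n\ge2$, a confidence parameter $\delta\in(0,1)$, a span bound $H\ge1$, and a number $0<\eta\le 1/(512H)$. Theorem 2 will choose $H$ and $\eta$. Set
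$$\Lambda=\ln\frac{3Mn}{\delta},\qquad \ell=\lceil\log_2n\rceil,\qquad L=10\ell\Lambda,$$
$$\beta=2000HL,\qquad \lambda=\frac1{4H},\qquad \lambda'=\frac1{64H},\qquad \gamma=\frac n{n+1}.$$

**Initialize:** All entries are unknown and all buffers are empty.

**Repeat** until $n$ steps have been played:

**Plan:** For $V:S\to\mathbb R$, let
$$Q_V(x)=\begin{cases}1+\max V&\text{if $x$ is unknown,}\\ r(x)+\mathcal E_\lambda(\hat P_x,V)+\beta/m_x&\text{if $x$ is known,}\end{cases}$$
$$(\mathcal BV)(s)=\max_{\xi}\min_b\ \mathcal E_\eta\big(\xi,Q_V(s,\cdot,b)\big),\qquad \mathcal TV=\gamma\,\mathrm{clip}(\mathcal BV).$$
Here $\xi$ ranges over the agent's mixed actions at $s$, and $\mathrm{clip}(f)=\min\{f,\min f+H\}$. Compute $V$ by applying $\mathcal T$ to the zero function $\lceil(n+1)\ln(n^2(1+\beta))\rceil$ times.

**Check:** A known entry $x$ *fails* if
$$\mathcal E_\lambda(\hat P_x,V)-\mathcal E_{\lambda'}(\tilde P_x,V)>\beta/m_x. \tag{1}$$
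If some entry fails, *forget* the first one that does: discard its record, open a new empty buffer for it, mark it unknown, and return to Plan.

**Act and update:** At the current state $s$, play a mixed action that attains $(\mathcal BV)(s)$. Append the next state to the buffer of the entry played. Continue until the buffer of some entry $x$ holds $2m$ states, where $m=\max\{1,2m_x\}$. Then *promote* $x$: the buffer becomes its record, of size $m$, replacing any earlier record. Mark $x$ known and open a new empty buffer for it.

Computing $(\mathcal BV)(s)$ amounts to solving the matrix game with payoffs $-e^{-\eta Q_V(s,a,b)}$.

The maps $\mathcal E_\theta(\nu,\cdot)$, $\mathcal B$ and $\mathrm{clip}$ are monotone and commute with adding a constant, so they are nonexpansive. Hence $\mathcal T$ is a monotone $\gamma$-contraction, with a unique fixed point $V^*$. Since $\min f\le\mathcal Bf\le\max f+1+\beta$ for every $f$, the fixed point and the computed function satisfy
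$$0\le V^*\le n(1+\beta),\qquad \|V-V^*\|\le 1/n,\qquad \mathrm{sp}(V)\le H. \tag{2}$$

## 4. Optimality and Convergence

Our main result is the following.

**Theorem 2** *There are absolute constants $C_1$ and $C$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $n\ge2$, and run R-check with*
$$H=\max\Big\{1,\frac{\epsilon n}{C_1M\Lambda^3}\Big\},\qquad \eta=\min\Big\{\frac1{512H},\frac\epsilon8\Big\}.$$
*Consider any game, starting state and adversary, and any $T\ge1$ and $p\in\{1,\frac32,2\}$ such that*
$$n\ \ge\ C\,\frac{MT}{\epsilon^{p}}\,\Lambda^3 .$$
*Then the expected average reward over the $n$ steps is at least $\mathrm{Opt}_p-2\epsilon$. If also $n\ge C\epsilon^{-2}\ln(2/\delta)$, then the realized average reward is at least $\mathrm{Opt}_p-2\epsilon$ with probability at least $1-\delta$.*

The proof has two parts, linked by the next definition. Lemmas 4 and 5 involve no learning, and show that a mixing time yields a certificate. Lemmas 6 to 10 show that R-check earns any $H$-certified rate, up to $\eta$ per step and a total loss of $\tilde O(MH)$.

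**Definition 3** *A number $v$ is* $H$-certified *if there are a stationary policy $\pi$ and a function $h$ with $\mathrm{sp}(h)\le H$ such that, for all $s$ and $b$,*
$$v+h(s)\ \le\ r^\pi_{s,b}+P^\pi_{s,b}h-\frac1H\mathrm{Var}_{P^\pi_{s,b}}(h).$$

The property is preserved when $v$ decreases or $H$ increases. Taking $s$ to maximize $h$ shows that $v\le1$.

We will use one elementary inequality twice. If $F\ge0$ and $\nu F\ge F(s)-1$, then $(\nu F)^2\ge F(s)^2-2F(s)$. This follows by squaring when $F(s)\ge1$, and otherwise the right side is nonpositive. Therefore
$$\mathrm{Var}_\nu(F)\le \nu(F^2)-F(s)^2+2F(s). \tag{3}$$

**Lemma 4** *Let $v\in[0,1]$. If a stationary policy $\pi$ has $U(s,\pi,t)\ge v$ for all $s$ and all $t\ge T$, then $v$ is $50T$-certified.*

**Proof** First fix a stationary policy of the adversary. Together with $\pi$ it gives a Markov chain with transition matrix $P$ and reward vector $r$. Write $\mathrm{Var}(f)$ for the function $P(f^2)-(Pf)^2$, and put
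$$Df=r-v+Pf-f,\qquad W_t=\sum_{i=0}^{t-1}P^i(r-v).$$
For $t\ge T$ we have $0\le W_t\le t$. For all $j$ and $t$ we have $P^jW_t-P^{j+1}W_t=P^jr-P^{j+t}r\le1$.

With $\theta=T/(T+1)$, define
$$F_1=\frac1T\sum_{j=0}^{T-1}W_{T+j},\qquad F_2=\frac1T\sum_{j=0}^{T-1}P^jW_T,$$
$$F_3=(1-\theta)\sum_{j\ge0}\theta^jW_{T+j},\qquad F_4=(1-\theta)\sum_{j\ge0}\theta^jP^jW_T.$$
Each $F_i$ takes values in $[0,2T]$ and satisfies $PF_i\ge F_i-1$, so (3) applies to it. Since $(1-\theta)\theta^j\ge 1/(eT)$ for $j<T$, we also have $F_1\le3F_3$ and $F_2\le3F_4$.

The identities $W_{T+j}-P^jW_T=W_j$ and $DW_j=W_{j+1}-W_j$, together with a shift of the summation index, give
$$D(F_1-F_2)=\frac{W_T}T,\qquad DF_3=\frac{F_3-W_T}T,\qquad PF_4-F_4=\frac{F_4-W_T}T.$$
Let $(c_1,c_2,c_3,c_4)=(\frac23,\frac23,\frac13,\frac13)$ and $h_0=c_1F_1-c_2F_2+c_3F_3+c_4F_4$. The terms in $W_T$ cancel, and
$$Dh_0=\frac{F_3+F_4}{3T}\ge\frac1{7T}\sum_ic_iF_i.$$
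Now put $h=h_0+\frac1{14T}\sum_ic_iF_i^2$. By (3),
$$Dh\ge\frac1{14T}\sum_ic_i\big(2F_i+P(F_i^2)-F_i^2\big)\ge\frac1{14T}\sum_ic_i\mathrm{Var}(F_i).$$
We can write $h=\sum_ic_i\phi_i(F_i)$, where $\phi_i(y)=\pm y+y^2/(14T)$ is $\frac97$-Lipschitz on $[0,2T]$. Since $\sum_i c_i=2$, we get $\mathrm{sp}(h)\le6T$. By Cauchy–Schwarz, $\mathrm{Var}(h)\le2(\frac97)^2\sum_ic_i\mathrm{Var}(F_i)$. Thus
$$Dh\ge\mathrm{Var}(h)/(50T). \tag{4}$$

It remains to find one $h$ that works for all actions of the adversary. For $h\in[0,50T]^S$ and a distribution $\mu$ on pairs $(s,b)$, let
$$\Phi(h,\mu)=\sum_{s,b}\mu(s,b)\Big[r^\pi_{s,b}-v+P^\pi_{s,b}h-h(s)-\frac{\mathrm{Var}_{P^\pi_{s,b}}(h)}{50T}\Big].$$
This function is continuous, concave in $h$ and linear in $\mu$, on compact convex sets. Given $\mu$, let the adversary play $\mu(b\mid s)$, with an arbitrary choice at states of mass zero. Take the resulting $h$ from (4), shifted to have minimum 0. The variance under a mixture is at least the average of the variances, so $\Phi(h,\mu)\ge0$.

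By the minimax theorem (Sion, 1958), $\max_h\min_\mu\Phi=\min_\mu\max_h\Phi\ge0$. A maximizing $h$ is the required certificate. ∎

For history-dependent policies the certificate loses a little, and the size of this loss determines the exponents $3/2$ and $2$.

**Lemma 5** *Let $v\in[0,1]$ and $G\ge1$, and let $\pi$ be any policy.*

*(a) If $U(s,\pi,t)\ge v$ for all $s$ and all $t\ge T$, then $v-T^2/(2G^2)$ is $8G$-certified.*

*(b) If $U(s,\pi,T)\ge v$ for all $s$, then $v-T/G$ is $8G$-certified.*

**Proof** Let $\theta=G/(G+1)$, and let $W:S\to[0,G+1]$ be the maximin value of the $\theta$-discounted game. By Shapley (1953), some stationary policy $\sigma$ satisfies $W(s)\le r^\sigma_{s,b}+\theta P^\sigma_{s,b}W$ for all $s$ and $b$.

We first show that $u=(1-\theta)\min W$ is $8G$-certified. Put $F=\theta(W-\min W)$, which takes values in $[0,G]$. Fix $s$ and $b$, and write $\nu=P^\sigma_{s,b}$. Shapley's inequality becomes
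$$u+F(s)+F(s)/G\le r^\sigma_{s,b}+\nu F.$$
In particular, (3) applies. For $h=F+F^2/(2G)$ we get
$$r^\sigma_{s,b}+\nu h-h(s)-u\ \ge\ \frac{2F(s)+\nu(F^2)-F(s)^2}{2G}\ \ge\ \frac{\mathrm{Var}_\nu(F)}{2G}\ \ge\ \frac{\mathrm{Var}_\nu(h)}{8G}.$$
The last step holds because $h$ is a 2-Lipschitz function of $F$. Also $\mathrm{sp}(h)\le2G$, so $u$ is $8G$-certified.

Next we bound $u$ from below. Let $R_t$ be the expected total reward of the first $t$ steps. The expected discounted reward, multiplied by $1-\theta$, equals $(1-\theta)^2\sum_{t\ge1}\theta^{t-1}R_t$. Moreover $(1-\theta)^2\sum_{t\ge1}\theta^{t-1}t=1$.

In case (a), $\pi$ guarantees $R_t\ge vt$ for $t\ge T$ and $R_t\ge0$ for $t<T$. Hence
$$u\ge v-(1-\theta)^2\sum_{t<T}t\ge v-T^2/(2G^2).$$
In case (b), restarting $\pi$ every $T$ steps guarantees $R_t\ge vt-T$. Hence $u\ge v-(1-\theta)T\ge v-T/G$. ∎

We turn to learning. The next lemma explains why a bonus of order $1/m$ suffices.

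**Lemma 6** *Suppose $\theta\,\mathrm{sp}(f)\le\frac12$, and write $\sigma^2=\mathrm{Var}_\nu(f)$. Then*
$$\nu f-\theta\sigma^2\le\mathcal E_\theta(\nu,f)\le\nu f-\theta\sigma^2/4. \tag{5}$$
*If $\hat\nu$ is the empirical distribution of $m$ independent draws from $\nu$, then for every $z>0$, with probability at least $1-4e^{-z}$,*
$$\nu f-2\theta\sigma^2-\frac{21z}{\theta m}\ \le\ \mathcal E_\theta(\hat\nu,f)\ \le\ \nu f-\frac{\theta\sigma^2}8+\frac{21z}{\theta m}. \tag{6}$$

**Proof** For $y\in[0,\theta]$, the second derivative of $y\mapsto\ln\nu(e^{-yf})$ is the variance of $f$ under a distribution whose density with respect to $\nu$ lies in $[\frac12,2]$. That variance lies in $[\sigma^2/2,2\sigma^2]$. Taylor's theorem gives (5).

Let $X$ be centered with $|X|\le1$, and let $0<c\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and Markov's inequality show that the mean of $m$ independent copies of $X$ exceeds $c\,\mathbb EX^2+z/(cm)$ with probability at most $e^{-z}$.

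Put $g=\theta(f-\nu f)$ and $w=\nu(g^2)=\theta^2\sigma^2$, so that $|g|\le\frac12$. Apply the preceding bound to $\pm g$ with $c=1/18$, and to $\pm(g^2-w)$ with $c=1$. With probability at least $1-4e^{-z}$,
$$|\hat\nu g|\le \frac w{18}+\frac{18z}m,\qquad |\hat\nu(g^2)-w|\le\frac w4+\frac zm.$$
By (5) applied to $\hat\nu$,
$$-|\hat\nu g|-\hat\nu(g^2)\ \le\ \theta\big(\mathcal E_\theta(\hat\nu,f)-\nu f\big)\ \le\ \tfrac98|\hat\nu g|-\tfrac14\hat\nu(g^2).$$
The left side is at least $-2w-21z/m$, and the right side is at most $-w/8+21z/m$. ∎

To deal with adaptive sampling, we draw all transitions in advance. For every entry $x$, index $i\le n+1$ and size $m\le n$, draw an independent *list* of $2m$ independent states from $P_x$. When the $i$-th buffer of $x$ is opened, its capacity $2m$ is already determined, and we fill it from the list $(x,i,m)$. The players see a draw only when it is used, so the play has the correct distribution. A run has at most $n/2$ promotions and at most as many forgettings, so these lists suffice. There are at most $2Mn^2$ of them.

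The *log* of a run is its sequence of promotions and forgettings. It is a word over $2M$ letters. Call a word *admissible* if it forgets only known entries and all the records it creates are among the lists above. An admissible word $w$ specifies which lists are the current records. It therefore determines the output $V^w$ of Plan as a function of the planning halves of those lists, whether or not $w$ occurs in the run.

Put $J=3M\ell$. There are at most $(3M)^J$ words of length at most $J$. All union bounds below use $e^L=(3Mn/\delta)^{10\ell}$.

**Lemma 7** *Let $v$ be $H$-certified. With probability at least $1-\delta/(6n)$, every function $V$ computed by Plan satisfies $\mathcal BV\ge V+v-\eta-3H/n$.*

**Proof** Let $(\pi,h)$ be a certificate with $\max h=0$, and write $\sigma_x^2=\mathrm{Var}_{P_x}(h)$. Apply (6) to $h$ and the planning half of every list, with $\theta=\lambda$ and $z=L$. The total failure probability is at most $8Mn^2e^{-L}\le\delta/(6n)$. Outside this event, at all times and for all entries, known or unknown,
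$$Q_h(x)\ge q(x):=r(x)+P_xh-2\lambda\sigma_x^2.$$

Fix $s$ and $b$. Let $x=(s,a,b)$ with $a\sim\pi(s)$, and put
$$\sigma^2=\mathrm{Var}_{P^\pi_{s,b}}(h)=\mathrm{Var}_a(P_xh)+\mathbb E_a\sigma_x^2.$$
Since $\sigma_x^2\le H^2/4$, we have $\mathrm{sp}(q)\le3H$ and $(2\lambda\sigma_x^2)^2\le\sigma_x^2$. Bounding the three terms of $q$ separately gives $\mathrm{Var}_a(q)\le1+3\sigma^2$. By (5), and because $2\lambda+3\eta\le1/H$,
$$\mathcal E_\eta\big(\pi(s),Q_h(s,\cdot,b)\big)\ge r^\pi_{s,b}+P^\pi_{s,b}h-(2\lambda+3\eta)\sigma^2-\eta\ge h(s)+v-\eta.$$
Thus $\mathcal Bh\ge h+u$, where $u=v-\eta$.

The function $f=h+nu$ has span at most $H$ and satisfies $f\le nu$. Hence $\mathcal Tf\ge\gamma(f+u)\ge f$. By monotonicity, $V^*\ge f\ge nu-H$. It follows that
$$\mathcal BV^*\ge V^*/\gamma=V^*+V^*/n\ge V^*+u-H/n.$$
By (2), replacing $V^*$ with $V$ costs at most $2/n$. ∎

**Lemma 8** *With probability at least $1-\delta/(6n)$, the run has fewer than $M$ forgettings. In that case its log has length at most $J$.*

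**Proof** We first bound the probability of one failed check. Fix an admissible word $w$ and an entry $x$ that is known after $w$. Let its record be the list $\omega$, of size $m$. Condition on all lists other than $\omega$.

For a real number $q$, let $\mathcal T_q$ be the planning operator after $w$, with $Q_V(x)$ replaced by the constant $q$. This operator does not depend on $\omega$, and
$$\|\mathcal T_qV-\mathcal T_{q'}V'\|\le\gamma\max\{\|V-V'\|,|q-q'|\}.$$
Its fixed point $V_q$ therefore satisfies $\|V_q-V_{q'}\|\le|q-q'|$, and it has span at most $H$. The fixed point $V^*$ of the unmodified operator equals $V_q$ for $q=Q_{V^*}(x)$, which lies in $[0,(n+1)(1+\beta)]$. This interval contains at most $20n^2$ multiples of $\beta/(10n)$. For one of them, $\|V^w-V_q\|\le(1+\beta/10)/n$.

For each such multiple $q$, apply (6) to $V_q$ with $z=L$. Use $\theta=\lambda$ on the planning half of $\omega$ and $\theta=\lambda'$ on the checking half. The variance terms cancel because $2\lambda'=\lambda/8$. So, except with probability $\zeta:=160n^2e^{-L}$, all these multiples satisfy
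$$\mathcal E_\lambda(\hat P_x,V_q)-\mathcal E_{\lambda'}(\tilde P_x,V_q)\le 1428HL/m.$$
Since $m\le n$, the left side of (1) at $V^w$ is then at most $(1428HL+2+\beta/5)/m\le\beta/m$. Thus, *conditionally on all other lists*, $x$ fails after $w$ with probability at most $\zeta$.

Now fix an admissible word with exactly $M$ forgettings. Let $\omega_j$ be the record discarded by the $j$-th forgetting. Let $E_j$ be the event that its entry fails after the prefix preceding that forgetting. A discarded list is never used again, so $E_{j+1},\dots,E_M$ do not depend on $\omega_j$. Integrating over $\omega_j$ first gives
$$\Pr(E_j\cap\dots\cap E_M)\le\zeta\Pr(E_{j+1}\cap\dots\cap E_M).$$
Hence the word is a prefix of the log with probability at most $\zeta^M$.

An entry can be promoted at most $\ell$ times without being forgotten. A log with at most $M$ forgettings therefore has length at most $M+2M\ell\le J$. Summing over words, the probability of reaching an $M$-th forgetting is at most
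$$(3M)^J\zeta^M=\big((3M)^{3\ell}\,160n^2e^{-L}\big)^M\le\delta/(6n).\qquad∎$$

Let $x_t=(s_t,a_t,b_t)$ be the entry played at step $t$, and let $r_t=r(x_t)$. Let $V_t$, $Q_t=Q_{V_t}$ and $\mathcal B_t$ be the objects in use at that step. Define the model error
$$e_t=Q_t(x_t)-r_t-\mathcal E_\eta(P_{x_t},V_t).$$

**Lemma 9** *With probability at least $1-\delta/(3n)$, the log has length at most $J$ and $\sum_{t\le n}\max\{e_t,0\}\le27000\,HJL$.*

**Proof** Fix an admissible word $w$ of length at most $J$, and condition on the planning halves of all lists. This fixes the at most $J+1$ functions $V^{w'}$, where $w'$ is a prefix of $w$. For each record $\omega$ created by $w$, with entry $x$, size $m$ and checking distribution $\tilde P_\omega$, put
$$Z_\omega=\frac m{1344H}\max_{w'}\Big[\mathcal E_{\lambda'}(\tilde P_\omega,V^{w'})-\mathcal E_\eta(P_x,V^{w'})\Big]_+ .$$
These variables are conditionally independent, and there are at most $J$ of them.

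Since $\eta\le\lambda'/8$, inequalities (5) and (6) give $\Pr(Z_\omega>z)\le4(J+1)e^{-z}$. Integrating this tail gives $\mathbb Ee^{Z_\omega/2}\le1+4(J+1)\le9J$. Therefore
$$\Pr\Big(\sum_\omega Z_\omega>2JL\Big)\le(9Je^{-L})^J.$$
Summed over all words $w$, this is at most $(27MJe^{-L})^J\le\delta/(6n)$. We exclude this event and that of Lemma 8, and take $w$ to be the actual log.

Unknown entries are played at most $4M$ times, and each such step has $e_t\le1+H$. A known entry is played only after it has passed the check at $V_t$. If its record is $\omega$, of size $m$, then
$$e_t\le(2\beta+1344HZ_\omega)/m.$$
That record is used for at most $4m$ plays of its entry. The sum is thus at most
$$8MH+8\beta J+4\cdot1344H\cdot2JL\le27000\,HJL.\qquad∎$$

We can now prove the main lemma.

**Lemma 10** *There is an absolute constant $C_0$ such that the following holds for every $H$-certified $v$, every starting state and every adversary. For each $n'\le n$,*
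$$\mathbb E\sum_{t\le n'}r_t\ge n'(v-\eta)-C_0MH\Lambda^3.$$
*Moreover, with probability at least $1-\delta$, simultaneously for all $n'\le n$,*
$$\sum_{t\le n'}r_t\ge n'(v-\eta)-C_0MH\Lambda^3-\frac{\ln(2/\delta)}\eta.$$

**Proof** Write $r_t=X_t+Y_t$, where
$$X_t=r_t+e_t+V_t(s_{t+1})-(\mathcal B_tV_t)(s_t),\qquad Y_t=(\mathcal B_tV_t)(s_t)-V_t(s_{t+1})-e_t.$$

Condition on the history before step $t$ and on $b_t$. Let $\xi_t$ be the agent's mixed action. Averaging over $s_{t+1}$ and then over $a_t$ gives
$$\mathbb E\big[e^{-\eta X_t}\mid\text{history},b_t\big]=e^{\eta(\mathcal B_tV_t)(s_t)}\sum_a\xi_t(a)e^{-\eta Q_t(s_t,a,b_t)}\le1,$$
by the choice of $\xi_t$. Jensen's inequality gives $\mathbb EX_t\ge0$. Also, $\exp(-\eta\sum_{t\le n'}X_t)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/2$, all partial sums of the $X_t$ are at least $-\ln(2/\delta)/\eta$.

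The conclusions of Lemmas 7 and 9 hold together with probability at least $1-\delta/(2n)$. In that case the run splits into at most $J+1$ intervals on which $V_t$ does not change. On each interval, the sum of $V_t(s_t)-V_t(s_{t+1})$ telescopes to at least $-H$. Thus, for all $n'\le n$,
$$\sum_{t\le n'}Y_t\ge n'(v-\eta)-3H-(J+1)H-27000\,HJL.$$
Since $JL=30M\ell^2\Lambda\le120M\Lambda^3$, this proves the second claim.

On the remaining event we still have $Y_t\ge-H-(1+H+\beta)\ge-2\beta$. As $v\le1$, that event lowers the bound on $\mathbb E\sum_t Y_t$ by at most $\frac\delta{2n}\,n(1+2\beta)=O(H\Lambda^2)$. This proves the first claim. ∎

**Proof of Theorem 2** Take $C_1=4(C_0+512)$ and $C=50C_1$. The hypothesis on $n$ gives
$$H=\frac{\epsilon n}{C_1M\Lambda^3}\ge50\,T\epsilon^{1-p}.$$
We may assume $\mathrm{Opt}_p>2\epsilon$. Choose a policy $\pi$ that attains the supremum defining $\mathrm{Opt}_p$ to within $\epsilon/4$.

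- If $p=1$, apply Lemma 4 with $v=U(\pi)-\epsilon$.
- If $p=3/2$, apply Lemma 5(a) with $v=U(\pi)-\epsilon$ and $G=2T/\sqrt\epsilon$.
- If $p=2$, apply Lemma 5(b) with $v=\min_sU(s,\pi,T)$ and $G=T/\epsilon$.

In each case, $\mathrm{Opt}_p-\frac32\epsilon$ is $H$-certified. Apply Lemma 10 to this number and divide by $n$.

In expectation, the further loss is at most $\eta+C_0MH\Lambda^3/n\le\epsilon/2$. For the realized reward, use $1/\eta\le512H+8/\epsilon$. The further loss is at most
$$\frac\epsilon8+\frac{(C_0+512)MH\Lambda^3}n+\frac{8\ln(2/\delta)}{\epsilon n}\le\frac\epsilon8+\frac\epsilon4+\frac\epsilon8=\frac\epsilon2.\qquad∎$$

Theorem 2 takes $n$ as input in place of $T$. If $T$ is given, as it is to R-max, the run need not have a known end. Fix $H=50T\epsilon^{1-p}$ and the corresponding $\eta$, and restart R-check in phases of length $2^j$ with confidence parameters $\delta/(2j^2)$. Lemma 10 covers incomplete phases. Summing it over the phases gives the same guarantees at all times beyond the stated bounds, with additional logarithmic factors.

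The stationary case also gives a polylogarithmic regret bound. Let $v$ be as in Lemma 4, and take $H=50T$, $\eta=\min\{1/(512H),1/n\}$ and $\delta=1/2$. By Lemma 10, the expected total reward is at least $nv-O(MT\ln^3(Mn))$.

The rate $1/\epsilon$ is consistent with the known $\epsilon^{-2}$ lower bounds in terms of the bias span. Suppose a stationary policy satisfies $U(\pi)+h(s)\le r^\pi_{s,b}+P^\pi_{s,b}h$ for all $s$ and $b$, with $\mathrm{sp}(h)\le B$ and $B\ge1$. Its $\epsilon$-return mixing time is then at most $B/\epsilon+1$, and the case $p=1$ recovers the rate $\tilde O(MB/\epsilon^2)$. Span bounds do not give our result in return. In the games of Section 4.1 with $p=1$, the span is $\Omega(T/\ln(1/\epsilon))$, so they give only about $MT/\epsilon^2$.

The additive term for the realized reward cannot be avoided. In matching pennies against a uniformly random adversary, we have $T=1$ and the rewards are independent fair bits, whatever the agent does.

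Finally, on the event of Lemma 8, Plan is called at most $J+1$ times. Each call makes $O(n\ln(n\beta))$ iterations. An iteration takes $O(MN)$ real operations, counting exponentials and logarithms, and solves $N$ matrix games. The average work per step in Theorem 2 is therefore polynomial in $M$ and $\ln(n/\delta)$.

### 4.1 Matching Lower Bounds

One family of games shows that all three exponents are necessary.

**Theorem 11** *There is an absolute constant $c>0$ with the following property. Let $p\in\{1,\frac32,2\}$, $N\ge41$, $k\ge4$, $0<\epsilon\le10^{-4}$ and $T\ge1000\ln(N/\epsilon)$. Consider a learner that may know all these parameters and $n\ge1$. Suppose its expected $n$-step average reward is at least $\mathrm{Opt}_p-3\epsilon$ in every game with $N$ states, $k$ agent actions and two adversary actions, from every state and against every adversary. Then*
$$n\ge c\,\frac{NkT}{\epsilon^p\ln(1/\epsilon)}.$$

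Here $M=2Nk$, so this matches Theorem 2 up to logarithmic factors. The theorem also applies to any learner that attains $\mathrm{Opt}_p-2\epsilon$ with probability at least $1-\epsilon$.

The games hide one favorable lottery among many unfavorable ones, in the manner of Jaksch et al. (2010). If the edge of the lotteries is $\Delta$, searching for the favorable one costs about $MT/\Delta$, while the learner can afford to lose only about $\epsilon n$. The exponent depends on how small $\Delta$ can be while still raising the benchmark by a multiple of $\epsilon$.

A history-dependent policy can use an edge as small as $\sqrt\epsilon$. It first builds an expected surplus of about $\Delta T$. That surplus covers its outstanding stakes when it later plays at a rate of about $\Delta$, and playing at this rate earns about $\Delta^2$ per step.

**Proof** Put
$$K=\lfloor(N-1)/2\rfloor,\qquad d=\lceil\log_2K\rceil,\qquad \tau=\frac T{200\ln(1/\epsilon)},\qquad \kappa=10\epsilon.$$
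Then $5\le\tau\le T/1800$ and $d\le T/500$. Let $\Delta=\frac12,\ \sqrt\epsilon,\ 200\epsilon$ for $p=1,\ \frac32,\ 2$, respectively.

*The games.* There are $K$ floor states $0,\dots,K-1$, and each has its own prize state. The remaining one or two states are absorbing, with reward $\frac12+\kappa$. A prize state pays 1 whatever the actions. It returns to its floor state with probability $1/\tau$, and otherwise stays put.

At a floor state $i$, the adversary may *stop* or *continue*. Stopping pays $\frac12+\kappa$ and leads to an absorbing state. If the adversary continues, the agent's action takes effect:

- One action stays at $i$ and pays $\frac12$.
- Two actions move to $2i$ and $2i+1$ modulo $K$, and pay $\frac12$. Any floor state can thus be reached in at most $d$ moves.
- The other $k-3$ actions are *lotteries*. A lottery pays 0. It leads to the prize state of $i$ with probability $(1-\Delta)/\tau$, and otherwise stays at $i$.

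Call this game $\Gamma_0$. It has $K'=K(k-3)\ge\max\{20,Nk/12\}$ lotteries. For a lottery $y$, let $\Gamma_y$ be the same game, except that $y$ succeeds with probability $(1+\Delta)/\tau$.

*The benchmarks.* The policy that always stays is stationary, belongs to $\Pi(\epsilon,T)$, and earns at least $\frac12$ at every step. Hence $\mathrm{Opt}_p\ge\frac12$ in $\Gamma_0$. We claim that
$$\mathrm{Opt}_p\ge\tfrac12+9\epsilon\quad\text{in every }\Gamma_y. \tag{7}$$

Let $g=\Delta/(4+2\Delta)$ and $T_0=\lfloor T/2\rfloor$. Note that $g\ge\Delta/5\ge2\kappa$ and $T_0-d\ge2T/5$. Let $\pi$ travel by a shortest path to the floor state of $y$. There, at step $t$, it plays $y$ with probability $\alpha_t$ and otherwise stays, where $\alpha_t$ is as follows:

| | $t\le T_0$ | $t>T_0$ |
|---|---|---|
| $p=1$ | $\kappa/g$ | $\kappa/g$ |
| $p=3/2$ | $1$ | $\kappa/g$ |
| $p=2$ | $1$ | $0$ |

Write $\alpha$ for the value in the last column. For $p=1$, the policy is stationary.

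Fix a starting state and an adversary. Let $\phi$ equal $\tau/(2+\Delta)$ on prize states and 0 elsewhere. Let $D_t$ be the expectation of $r_t-\frac12+\phi(s_{t+1})-\phi(s_t)$ given the history and $b_t$. Direct calculation gives:

- $D_t=0$ on the at most $d$ travel steps;
- $D_t=\kappa$ when the adversary stops, and in absorbing states;
- $D_t=g$ in prize states;
- $D_t=\alpha_tg$ on all other steps.

Let $E$ be the event that $s_{T_0+1}$ is not absorbing, and let $t\ge T$. If $s_{t+1}$ is a prize state, then either the play has remained there since step $T_0+1$, or it last entered at some step $i\in(T_0,t]$. The probability that $s_{t+1}$ is a prize state is therefore at most
$$(1-1/\tau)^{T/2}+\Pr(E)\,\alpha\,\frac{1+\Delta}\tau\sum_{j\ge0}(1-1/\tau)^j\le\epsilon+\tfrac32\alpha\Pr(E).$$
Since $0\le\phi\le\tau/2$, telescoping gives
$$\mathbb E\sum_{i\le t}(r_i-\tfrac12)\ge\mathbb E\sum_{i\le t}D_i-\epsilon\tau-\tau\alpha\Pr(E). \tag{8}$$

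For $p=1$, we have $\sum_{i\le t}D_i\ge\kappa(t-d)$ and $\tau\alpha=100\epsilon\tau$.

For $p=3/2$, we have $\sum_{i\le t}D_i\ge\kappa(t-d)+\mathbf 1_E\,(g-\kappa)(T_0-d)$. Since $g^2\ge\epsilon/25$ and $T\ge1800\tau$,
$$(g-\kappa)(T_0-d)\ge gT/5\ge\tau\kappa/g=\tau\alpha.$$

In both cases, the right side of (8) is at least $\kappa t-10\epsilon d-101\epsilon\tau>(\kappa-\epsilon)t$. Starting in an absorbing state shows that $U(\pi)\le\frac12+\kappa$. Hence $\pi\in\Pi(\epsilon,T)$ and $U(\pi)\ge\frac12+9\epsilon$.

For $p=2$, all $D_i$ are nonnegative and $\alpha=0$. So (8) gives an expected average reward above $\frac12-\epsilon$ for every $t\ge T$. An adversary that never stops shows that $U(\pi)\le\frac12$, and therefore $\pi\in\Pi(\epsilon,T)$. On $E$, we have $\sum_{i\le T}D_i\ge g(T_0-d)\ge\kappa T$, because here $g\ge4\kappa$. Off $E$, every step other than a travel step has $D_i\ge\kappa$. By (8), the $T$-step return is at least $\frac12+9\epsilon$. This proves (7).

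*The learner.* Start at a floor state. Relative to a reward of $\frac12$ per step, a play of a lottery costs $\frac12$, and a success returns at most $\tau/2$ in expectation. An unfavorable play thus contributes at most $-\Delta/2$ in expectation, and a favorable one at most $\Delta/2$.

In $\Gamma_0$, let the adversary never stop. The learner's guarantee implies that it plays lotteries at most $6\epsilon n/\Delta$ times in expectation. So for some lottery $y$, the number $N_y$ of its plays satisfies
$$\mathbb E_0N_y\le\mu:=\frac{6\epsilon n}{\Delta K'}.$$
Let $m=\lceil10\mu\rceil$ and $A=\{N_y\ge m\}$. Then $\Pr_0(A)\le1/10$. In $\Gamma_y$, let the adversary continue until $y$ has been played $m$ times, and stop from then on.

Suppose that $n\le K'\tau/(24000\,\epsilon\Delta)$. Until $y$ is chosen for the $m$-th time, the two experiments differ only in the outcomes of at most $m-1\le10\mu$ plays of $y$. For one such outcome, the relative entropy is at most the $\chi^2$-divergence, which is at most $8\Delta^2/\tau$. By the chain rule, the histories stopped at that choice, or at step $n$, have relative entropy at most $80\mu\Delta^2/\tau\le1/50$. Pinsker's inequality gives $\Pr_y(A)\le1/5$.

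We also have $\mathbb E_yN_y\le20\mu$. Indeed, if $m\ge2$, then $N_y\le m\le20\mu$. If $m=1$, then $\mathbb E_yN_y=\Pr_y(A)=\Pr_0(A)\le\mu$. Consequently,
$$\mathbb E_y\sum_{t\le n}(r_t-\tfrac12)\le\frac\Delta2\cdot20\mu+\frac{\kappa n}5=\frac{60\epsilon n}{K'}+2\epsilon n\le5\epsilon n.$$
By (7), the learner's guarantee requires at least $6\epsilon n$, a contradiction. Hence $n>K'\tau/(24000\,\epsilon\Delta)$. Since $\Delta\le200\epsilon^{p-1}$, the theorem follows. ∎

## 5. Conclusion

We determined the learning time in the R-max theorem, up to logarithmic factors, as a function of the number of entries, the mixing time and the accuracy. It is linear in $M$ and in $T$. The exponent of $1/\epsilon$ is $1$ for the long-run value of stationary policies, $3/2$ for the long-run value of arbitrary policies, and $2$ for the $T$-step return. R-check attains all three in every finite fixed-sum stochastic game.

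The exponents below 2 use the fact that, in the R-max model, the reward of an entry is a fixed number. With noisy rewards, a bandit problem with $T=1$ already needs order $M/\epsilon^2$ steps.

Two questions remain open. When both players have $k$ actions, our upper bounds scale with $Nk^2$ and our lower bounds with $Nk$, so we have not settled the dependence on the number of adversary actions. Also, our lower bound uses an adversary that can end the game, and we do not know whether the exponent $3/2$ is necessary for expected reward in MDPs.
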